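# Round Complexity of Parallel Row-Block Updates on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection-free spectral clustering method of Collins et al. keeps an $n\times p$ embedding orthonormal while many threads rewrite disjoint blocks of $k$ rows. We study how many parallel rounds of such updates are needed to move exactly from one embedding to another. For embeddings of coherence at most $\mu$, where $2\le\mu\le n/p$, the worst case lies between $\log_k\mu+p/k-5$ and $\log_k\mu+O(1+p/k)$, independently of $n$. The lower bound holds for spectral clustering instances. The upper bound uses a schedule chosen with knowledge of both endpoints. The construction also shows that every tall $n\times p$ matrix can be triangularized by $\log_2n+O(p)$ rounds of plane rotations, whereas classical elimination orderings need an additional $(p-1)\log_2\log_2n$ term for fixed $p$. Finally, we give a graph whose optimum is one round from the starting point, but $\Omega(n)$ rounds away if no block update may increase the objective.

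## 1 Introduction

Spectral clustering represents $n$ examples by the rows of a matrix $V\in\mathbb R^{n\times p}$ with $V^TV=I$. When $n$ is large, the rows are spread over many machines, and restoring this constraint after a gradient step involves all of them. Collins et al. [7] avoid this by letting each thread change at most $k$ rows in a way that preserves their Gram matrix. Disjoint blocks can then be updated concurrently without losing feasibility.

The rate and linear speedup derived in [7] concern a different, projection-based method, and no rate is given for the block method. Blocks have an evident handicap: their Gram matrices are frozen until the rows are regrouped. This costs time even if the threads know where they should go.

Our **goal** is to measure this cost. We ask: **a)** How many rounds must any implementation spend? **b)** Can that number be attained? **c)** How much is lost by requiring each update to descend? Our **contribution** answers the first two questions with the exact coefficient of the logarithmic term, and up to a constant factor in the remaining term. It also determines, up to constants, the number of rounds for every number of threads. An explicit example addresses the third question.

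All results assume exact arithmetic and count rounds of updates. The sharp upper bounds assert that short schedules exist. They do not account for the cost of finding a minimizer or planning the schedule.

**Related Work.** Rotation-based coordinate methods under orthogonality constraints are analyzed in [13,16,17], which bound the number of iterations to approximate stationarity. Mixing under random parallel rotations is studied in [5].

The closest results concern parallel QR factorization, where the target is a triangular matrix. For $k=2$, the ordering of Sameh and Kuck [15] was improved by the greedy ordering [8,14], which is optimal among orderings whose rotations annihilate entries [8,9]. It takes $O(p+\log n)$ rounds (see also [3]), and about $\log_2n+(p-1)\log_2\log_2n$ for fixed $p$. For $k\ge2p$, the TSQR reduction tree [10] has depth of order $\log(n/p)/\log(k/p)$. Its communication volume is reduced in [2], in a model that allows general arithmetic.

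We improve on both depths by using updates that create no zeros. For example, when $k=\Theta(p)$ and $n=p^2$, we need $O(1)$ rounds. The tree needs $\Theta(\log p)$, and every elimination scheme needs $\Omega(\log p/\log\log p)$ (Section 5.3). We borrow four tools: randomized Hadamard mixing [1], Grover's reflection about the mean [12], the Steinitz lemma [11], and the row reweighting of Cohen et al. [6].

## 2 Parallel Row-Block Model

Let $S_{n,p}=\{V\in\mathbb R^{n\times p}:V^TV=I\}$. The problem considered in [7] is

$$\min_{V\in S_{n,p}}\ h(V)+g(V),\qquad h(V)=\operatorname{tr}(V^TLV),\tag{1}$$

where $L$ is a graph Laplacian and $g$ is convex.

Two matrices $X,Y$ of the same size satisfy $X^TX=Y^TY$ if and only if $Y=QX$ for an orthogonal $Q$. Thus the feasible updates of a block of rows, which are those in Eq. (8) of [7], are exactly its orthogonal transformations.

Fix $k\ge2$. A *round* partitions the rows into blocks of size at most $k$ and applies an orthogonal transformation to each block. Let $d(X,Y)$ be the least number of rounds taking $X$ to $Y$. This is a metric on $S_{n,p}$. An asynchronous run with exclusive ownership of rows also fits the model: its number of rounds is the length of its longest chain of dependent updates.

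We write rows as column vectors. The embeddings of *coherence* at most $\mu$, and their diameter, are

$$S^\mu_{n,p}=\{V\in S_{n,p}:\|v_i\|^2\le\mu p/n\ \text{ for all } i\},\qquad D_\mu=\max_{V,W\in S^\mu_{n,p}}d(V,W).$$

Intermediate iterates may leave $S^\mu_{n,p}$. Normalized indicators of balanced clusters have $\mu=O(1)$, while $\mu=n/p$ gives the whole manifold. Throughout,

$$\tau:=1+p/k,$$

and implied constants are absolute unless marked otherwise. We often use $\log_kp\le\tau$, which follows from $k^\tau\ge k\,2^{p/k}\ge p$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $k\ge2$, $p\ge1$ and $2\le\mu\le n/p$:*

***i)*** $\ \log_k\mu+p/k-5\ \le\ D_\mu\ \le\ \log_k\mu+C\tau$.

***ii)*** *Some $Z\in S_{n,p}$ is within $\frac12\log_k\mu+C\tau$ rounds of every point of $S^\mu_{n,p}$. No $Z$ achieves fewer than $\frac12(\log_k\mu+p/k-5)$.*

***iii)*** *If at most $P\ge1$ blocks may be updated per round, the diameter of $S^\mu_{n,p}$ becomes*
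$$\Theta\Big(\frac{n\tau}{kP}+\tau+\log_k\mu\Big).$$

The proof occupies Sections 3 through 5.2.

**Elementary Moves.** We use four standard operations.

**(M1)** *Any permutation of the rows takes at most two rounds.* Every permutation is a product of two involutions.

**(M2)** *Any orthogonal transformation of $s$ rows takes $O(1+s/k)$ rounds, with partitions depending only on $s$ and $k$.* This is the block form of [15]. Divide the rows and columns of the transformation into $r$ consecutive groups of size $\lfloor k/2\rfloor$, the last possibly smaller. For $i>c$, annihilate block $(i,c)$ using row groups $i-1$ and $i$ at time $r-i+2c-1$. Simultaneous operations use disjoint rows, and both groups are already zero in earlier block columns. The result is orthogonal and block triangular, hence block diagonal. One more round makes it the identity, for a total of at most $2r$.

**(M3)** *In $\lceil\log_km\rceil$ rounds, $m$ parallel rows can be merged into one row and $m-1$ zero rows.* Use a $k$-ary tree. In reverse, a row $x$ and $m-1$ zero rows become $m$ copies of $x/\sqrt m$.

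**(M4)** *If there are at least $2p$ rows, $O(\tau)$ rounds make at least half of them zero. The largest squared row norm grows by a factor of at most $4p$.* Form groups of between $2p$ and $4p$ rows, and triangularize each by (M2).

## 3 A Randomized Reduction Procedure

We first show that $O(\tau+\log_kn)$ rounds suffice. Let $E\in S_{n,p}$ be the identity matrix followed by zero rows. Put $b=\lceil11(p+\ln n)\rceil$ and assume $n\ge b$.

Choose a power of two $m$ with $b\le n/m<2b$, and divide the rows into $m$ consecutive *cells* of between $b$ and $2b$ rows. To apply an $m\times m$ orthogonal matrix *across cells* at position $i$ means to apply it to the $i$-th rows of the cells. Let $H$ be the normalized Sylvester–Hadamard matrix of order $m$. The procedure is given in Fig. 1.

> **Require:** $V\in S_{n,p}$
>
> 1. Transform each cell $a$ so that only its first $b$ rows, denoted $X_a$, can be nonzero. Replace $X_a$ by $O_aX_a$, with independent Haar orthogonal matrices $O_a$.
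> 2. Apply $H$ across cells at positions $1,\dots,b$. Let $G_a$ be the resulting Gram matrix of cell $a$. Fail unless $G_a\preceq4I/m$ for all $a$.
> 3. Replace cell $a$ by $A_a=\frac{\sqrt m}{2}G_a$, followed by $B_a=(G_a-A_a^2)^{1/2}$, followed by zero rows.
> 4. Apply $\frac2m\mathbf 1\mathbf 1^T-I$ across cells at positions $1,\dots,p$.
> 5. Replace each cell by $I/\sqrt m$ followed by zero rows.
> 6. Apply $H$ across cells at positions $1,\dots,p$.

**Fig. 1.** Reduction to $E$. Step 4 makes the Gram matrices of all cells exactly equal.

**Theorem 2.** *Let $n\ge b$ and $V\in S_{n,p}$. With probability at least $1-1/n$, the procedure takes $V$ to $E$ in $O(\tau+\log_kn)$ rounds. Its partitions depend only on $n,p,k$. If $k\ge2b$, each block update depends only on these parameters, the rows of that block and private randomness. If also $n\le kb$, six rounds suffice.*

*Proof. Success of Step 2.* After this step, the first $b$ rows of cell $a$ are $Y_a=\sum_cH_{ac}O_cX_c$. Fix a unit vector $z\in\mathbb R^p$ and put $\zeta=\sqrt m\,Y_az$. This is a sum of independent, uniformly oriented vectors whose squared lengths add up to $\sum_c\|X_cz\|^2=1$.

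The even moments of a coordinate of a uniform unit vector in $\mathbb R^b$ are at most those of $\mathcal N(0,1/b)$. Hence $\mathbb Ee^{\langle y,\zeta\rangle}\le e^{\|y\|^2/(2b)}$ for every $y$. Substituting $y=\sqrt{b/2}\,\gamma$ and averaging over a standard Gaussian vector $\gamma$ gives $\mathbb Ee^{b\|\zeta\|^2/4}\le2^{b/2}$. Therefore

$$\Pr(\|\zeta\|>3/2)\le2^{b/2}e^{-9b/16}\le e^{-b/5}.$$

Take a $1/4$-net of the unit sphere of $\mathbb R^p$ with at most $9^p$ points. Except with probability $m9^pe^{-b/5}\le1/n$, we have $\|\zeta\|\le3/2$ for all cells and all net points. In that event $\sqrt m\|Y_a\|_2\le\frac43\cdot\frac32=2$, so $G_a\preceq4I/m$.

*Correctness.* The matrix $G_a-A_a^2=G_a-\frac m4G_a^2$ is then positive semidefinite. Since $b\ge2p$, Step 3 is well defined, and it preserves each cell's Gram matrix. Since $\sum_aG_a=I$, Step 4 replaces $A_a$ by

$$\frac2m\sum_cA_c-A_a=\frac I{\sqrt m}-A_a.$$

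The new Gram matrix of cell $a$ is

$$\Big(\frac I{\sqrt m}-A_a\Big)^2+B_a^2=\frac Im-G_a+A_a^2+B_a^2=\frac Im.\tag{2}$$

Thus Step 5 is an orthogonal transformation of each cell, and Step 6 produces $E$.

*Number of rounds.* By (M2), Steps 1, 3 and 5 take $O(1+b/k)=O(\tau+\log_kn)$ rounds. The matrix $H$ is a tensor power of a $2\times2$ matrix, and one round applies $\lfloor\log_2k\rfloor$ of its factors. So $H$ takes $O(1+\log_kn)$ rounds. The same holds for Step 4, whose matrix is $H\operatorname{diag}(1,-1,\dots,-1)H$.

If $k\ge2b$, each cell fits in a block, which gives the locality claim. If also $n\le kb$, then $m\le k$ and every step is one round. ∎

**Corollary 1.** *If $X,Y\in\mathbb R^{N\times p}$ have the same Gram matrix, then $d(X,Y)=O(\tau+\log_kN)$.*

*Proof.* If $N<\lceil11(p+\ln N)\rceil$, use (M2). Otherwise, let $M=X^TX$ and take a polar decomposition $X=VM^{1/2}$ with $V\in S_{N,p}$. Rounds taking $V$ to $E$ also take $X$ to $EM^{1/2}$. The same applies to $Y$. ∎

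## 4 Schedules with the Sharp Rate

Corollary 1 loses a constant factor in the logarithm, whereas (M3) does not. We will therefore use the corollary only on sets of $k^{O(\tau)}$ rows, where it costs $O(\tau)$, and arrange for the long phases to act on parallel rows.

### 4.1 Flattening

For $M\succeq0$, let $F_m(M)$ be a stack of $m$ copies of $(M/m)^{1/2}$. We use the Steinitz lemma in the form proved in [11]: *in a real normed space of dimension $r$, finitely many vectors of norm at most $u$ with sum zero can be ordered so that every partial sum has norm at most $ru$.*

**Lemma 1.** *Let $X\in\mathbb R^{N\times p}$ and $M=X^TX$. Suppose $u\ge1/N$ and $x_ix_i^T\preceq uM$ for all $i$. For every integer $1\le m\le1/(4p^2u)$, the matrix $X$ can be taken to $F_m(M)$, padded with zero rows, in $O(\tau+\log_k(N/m))$ rounds.*

*Proof.* Assume $M\ne0$. On the symmetric matrices whose range lies in that of $M$, define the norm

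$$\|S\|=\min\{t\ge0:-tM\preceq S\preceq tM\}.$$

This space has dimension at most $p^2$. The matrices $x_ix_i^T-M/N$ have norm at most $u$ and sum to zero. Order the rows so that all partial sums have norm at most $p^2u\le1/(4m)$.

For $0\le a\le m$, put $t_a=\lfloor aN/m\rfloor$ and $S_a=\sum_{i\le t_a}x_ix_i^T$. Since $|t_a/N-a/m|\le1/N\le1/(4m)$,

$$\frac{a-\frac12}{m}M\ \preceq\ S_a\ \preceq\ \frac{a+\frac12}{m}M.$$

It follows that, for $1\le a\le m$, the matrices

$$R_a^-=\frac{a-\frac12}{m}M-S_{a-1},\qquad R_a^+=S_a-\frac{a-\frac12}{m}M$$

are positive semidefinite. Their sum is the Gram matrix of the segment of rows $t_{a-1}<i\le t_a$.

Each segment has at most $\lceil N/m\rceil$ rows and at least $\lfloor N/m\rfloor\ge4p^2\ge2p$ rows. By Corollary 1, in parallel over the segments, replace segment $a$ by $(R_a^-)^{1/2}$, $(R_a^+)^{1/2}$ and zero rows. Now

$$R_a^++R_{a+1}^-=M/m\quad(a<m),\qquad R_m^++R_1^-=M/m.\tag{3}$$

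Regroup the rows according to (3). By (M2), each group of $2p$ rows becomes $(M/m)^{1/2}$ and zero rows in $O(\tau)$ rounds. Finish with (M1). ∎

### 4.2 Gathering

An arbitrary matrix need not satisfy the hypothesis of Lemma 1 with small $u$. We use [6, Lemma 1]: *for any $x_1,\dots,x_N\in\mathbb R^p$ and $u>0$, there are weights $w_i\in[0,1]$, at most $p/u$ of them different from one, such that*

$$w_ix_ix_i^T\preceq u\sum_lw_lx_lx_l^T\qquad\text{for all }i.\tag{4}$$

One round can implement this reweighting by moving the excess into zero rows.

**Theorem 3.** *Every $X\in\mathbb R^{N\times p}$ can be taken to a matrix with at most $p$ nonzero rows in $\log_kN+O(\tau)$ rounds.*

*Proof.* Let $T(N)$ be the worst-case number of rounds when $N$ arbitrary rows are accompanied by $N$ spare zero rows. By (M4), or (M2) when $N<2p$, it suffices to prove $T(N)\le\log_kN+O(\tau)$.

Let $\nu=k^j$, where the integer $j\ge1$ is chosen below. If $N\le4p^3\nu$, Corollary 1 gives $T(N)=O(\tau+j)$.

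Otherwise, apply (4) with $u=p\nu/N$. At most $N'=\lfloor N/\nu\rfloor$ weights differ from one. Pair each corresponding row with a spare row, and perform

$$(x_i,0)\mapsto\big(\sqrt{w_i}\,x_i,\ \sqrt{1-w_i}\,x_i\big).$$

Then run two tasks concurrently on disjoint rows.

- On the original $N$ rows, apply Lemma 1 with $m=\lfloor N/(4p^3\nu)\rfloor$. Since $N/m\le8p^3\nu$, this takes $O(\tau+j)$ rounds. It leaves $p$ families of $m$ identical rows, which (M3) merges in $\lceil\log_km\rceil$ rounds.
- Reduce the remainders recursively, within $2N'\le N$ of the spare rows.

At most $2p$ nonzero rows survive, and (M2) reduces them to $p$. Hence there are absolute constants $c_1,c_2\ge1$, independent of $j$, such that the base case costs at most $c_2(\tau+j)$, and otherwise

$$T(N)\le c_1\tau+\max\{\log_kN+c_2(\tau+j),\ T(N')\}.$$

Choose $j=\lceil c_1\tau\rceil$ and put $B=c_1\tau+c_2(\tau+j)=O(\tau)$. Induction gives $T(N)\le\log_kN+B$, because

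$$c_1\tau+T(N')\le c_1\tau+\log_kN-j+B\le\log_kN+B.\qquad∎$$

**Corollary 2.** *Every real $n\times p$ matrix with $n\ge p$ can be triangularized by $\log_2n+O(p)$ rounds of plane rotations on disjoint pairs of rows. The pairs and angles may depend on the whole matrix.*

*Proof.* Apply Theorem 3 with $k=2$, followed by (M1) and (M2). Each round is a product of rotations and row sign changes. Moving the sign changes to the end only reverses some angles, and dropping them preserves triangularity. ∎

### 4.3 Meeting in the Middle

Routing both endpoints through $E$ would cost about $2\log_kn$ rounds. A better meeting point is reached by splitting the large rows while the small rows are being gathered.

**Proposition 1.** *For $2\le\mu\le n/p$, there is a $Z\in S_{n,p}$ with $d(V,Z)\le\frac12\log_k\mu+O(\tau)$ for all $V\in S^\mu_{n,p}$.*

*Proof.* Put $s=\lceil2\sqrt\mu\rceil\le3\sqrt\mu$. If $n<8p^3s$, then $\sqrt n<24p^3$. Thus $\log_kn=O(\tau)$, and Corollary 1 applies with $Z=E$. Otherwise set

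$$\delta=\frac{sp}{n},\qquad m=\Big\lfloor\frac{n}{8p^3s}\Big\rfloor\ge1,$$

and let $Z$ be $F_m(I)$ padded with zero rows.

Apply (M4) to $V$. At least $n/2$ rows are now zero. The squared row norms sum to $p$, and each is at most $4\mu p^2/n\le ps\delta$. We treat two classes of nonzero rows concurrently.

*Rows with $\|v\|^2>\delta$.* Split each into $\lceil\|v\|^2/\delta\rceil\le ps$ equal copies by (M3). This takes $\log_ks+O(\tau)$ rounds and consumes at most $p/\delta=n/s\le n/2$ zero rows. It produces at most $2n/s$ rows, each of squared norm at most $\delta$.

*Rows with $0<\|v\|^2\le\delta$.* Scan these rows, closing a group as soon as it has $s$ members or total squared norm at least $\delta$. There are at most $n/s+p/\delta+1\le3n/s$ groups, each of total squared norm at most $2\delta$. Theorem 3 reduces every group to at most $p$ nonzero rows in $\log_ks+O(\tau)$ rounds.

There are now $N\le5pn/s$ nonzero rows. Their Gram matrix is $I$, and each has squared norm at most $u=2\delta$. In particular $Nu\ge p\ge1$. Moreover, $m\le1/(4p^2u)$ and $N/m\le80p^4$. Lemma 1 and (M1) therefore reach $Z$ in $O(\tau)$ further rounds. The total is $\log_ks+O(\tau)=\frac12\log_k\mu+O(\tau)$. ∎

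The triangle inequality now gives both upper bounds in Theorem 1(i) and (ii).

## 5 Lower Bounds

### 5.1 Spectral Clustering Instances

The next bound holds with $g=0$, for any choice of blocks and steps, even with full knowledge of the graph.

**Theorem 4.** *Let $n\ge2p$, and let $V_0\in S_{n,p}$ have $n_0$ nonzero rows. There is a graph with nonnegative edge weights such that every minimizer $W$ of $h$ on $S_{n,p}$ lies in $S^2_{n,p}$ and satisfies*

$$d(V_0,W)\ge\log_k\frac n{n_0}+\frac{p-1}{k-1}-3.$$

*Proof.* Let $\mathcal U$ be the set of $p$-dimensional subspaces that contain $\mathbf 1$ and whose orthogonal projector $\Pi$ satisfies $\Pi_{ii}<2p/n$ for all $i$. It contains the span of the first $p$ discrete cosine vectors, for which $\Pi_{ii}\le(2p-1)/n$. Thus $\mathcal U$ is a nonempty manifold of dimension $(p-1)(n-p)$.

Every $U\in\mathcal U$ solves a spectral clustering instance. With $J=\mathbf 1\mathbf 1^T/n$, put

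$$L=(I-J)-\tfrac1n(\Pi-J).$$

The entries of the projector $\Pi-J$ have absolute value at most one. So $L$ has nonpositive off-diagonal entries and zero row sums, and is a Laplacian. Its eigenvalues are at most $1-1/n$ on $U$ and equal to $1$ on $U^\perp$. The minimizers of $h$ are exactly the orthonormal bases of $U$.

Fix a sequence of $T$ partitions. Let $\mathcal R_0$ index the nonzero rows of $V_0$, and let $\mathcal R_t$ be the union of the blocks of round $t$ that meet $\mathcal R_{t-1}$. Other blocks act on zero rows, and $|\mathcal R_t|\le\min(n,n_0k^t)$. The orthogonal group of a block of $r\le k$ rows has dimension at most $r(k-1)/2$. The reachable column spans therefore form a smooth image of a manifold of dimension at most

$$\Delta_T=\frac{k-1}{2}\sum_{t=1}^T\min(n,n_0k^t).$$

If $\Delta_T<\dim\mathcal U$, this image meets $\mathcal U$ in a null set. There are countably many finite sequences of partitions, so we can choose $U$ outside all these null sets.

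Suppose a basis of $U$ is reached in $T$ rounds. Then $\Delta_T\ge(p-1)(n-p)\ge(p-1)n/2$. Since $\mathbf 1\in U$, all rows of the basis are nonzero, so $T\ge t_0:=\lfloor\log_k(n/n_0)\rfloor$. The first $t_0$ terms of the sum total at most $2n$. Hence

$$\frac{k-1}{2}\,(T-t_0+2)\,n\ \ge\ \frac{(p-1)n}{2},$$

which gives the claim. ∎

Take $V_0=F_m(I)$ padded with zero rows, where $m=\lceil n/(\mu p)\rceil$. Then $n_0=mp\le2n/\mu\le n$ and $V_0\in S^\mu_{n,p}$. Theorem 4 yields

$$D_\mu\ge\log_k\mu+\frac{p-1}{k-1}-4\ge\log_k\mu+\frac pk-5.$$

Every $Z$ is at distance at least $D_\mu/2$ from some point of $S^\mu_{n,p}$. This completes Theorem 1(i) and (ii).

### 5.2 Varying the Number of Threads

We prove Theorem 1(iii), using Brent's scheduling argument [4] for the upper bound. Define the *work* of a round as the number of rows in the blocks that it updates.

A stage of $O(\tau)$ rounds on $N$ rows has work $O(N\tau)$, and (M3) has work $O(m)$. The recursion in Theorem 3 at least halves $N$ at each level, so its total work is $O(N\tau)$. Consequently the schedule of Proposition 1 has work $O(n\tau)$.

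The blocks of a round of work $w$ can be packed into at most $2w/k+1$ blocks of size at most $k$. With $P$ threads, these take at most $2w/(kP)+2$ rounds. Summing over the schedule proves the upper bound.

For the lower bound, let $T$ be the diameter with $P$ threads, and let $V$ be the discrete cosine basis used above.

- Moving from $V$ to $-V$ changes every row, so $T\ge\max\{1,n/(kP)\}$.
- The set $S^\mu_{n,p}$ contains a neighborhood of $V$ in $S_{n,p}$, whose dimension is $np-p(p+1)/2\ge np/2$. Counting dimensions as before gives $TPk^2/2\ge np/2$.
- By part (i), $T\ge\tau+\log_k\mu-6$.

Together these give $T=\Omega(n\tau/(kP)+\tau+\log_k\mu)$. ∎

### 5.3 Comparison with Elimination

We now verify that the classical strategies cannot match Theorem 3. In an *elimination scheme*, each row has a level, initially zero, which records how many leading entries are known to vanish. Level $p$ or higher means a zero row. Each block is put in the echelon form guaranteed by its zero pattern. Thus its levels $\ell_1\le\ell_2\le\cdots$ become

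$$\ell'_1=\ell_1,\qquad\ell'_i=\max(\ell_i,\ell'_{i-1}+1).$$

The scheme finishes when at most $p$ rows have level below $p$. This class includes the greedy Givens ordering and TSQR trees. The following extends the classical count for $k=2$ [8,14] to blocks.

**Proposition 2.** *If an elimination scheme on $n$ rows finishes in $T$ rounds, then $\Pr(\xi_1+\dots+\xi_T<p)\le p/n$, where the $\xi_t$ are independent and uniform on $\{0,\dots,k-1\}$.*

*Proof.* Let $c(\ell)$ and $c'(\ell)$ count the rows of one block with level at most $\ell$, before and after its update. Let $r\ge0$ be least such that no new level equals $\ell-r$. The new levels are distinct, and no row moves past an unoccupied level. Hence

$$c'(\ell)=c(\ell-r)+r\ \ge\ \frac1k\sum_{i=0}^{k-1}c(\ell-i).$$

For the inequality, terms with $i<r$ are at most $k$, and the others are at most $c(\ell-r)$. Sum over blocks and iterate. After $T$ rounds, at least $n\Pr(\xi_1+\dots+\xi_T\le\ell)$ rows have level at most $\ell$. Take $\ell=p-1$. ∎

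For $k=2$, the probability is at least $2^{-T}\max\{1,\binom T{p-1}\}$. For fixed $p$ this forces

$$T\ge\log_2n+(p-1)\log_2\log_2n-O_p(1),$$

whereas Corollary 2 has no second term.

For $k\ge p$, the probability is $\binom{T+p-1}{T}k^{-T}\ge(p/(kT))^T$. If also $k=O(p)$ and $n=p^2$, this forces $T=\Omega(\log p/\log\log p)$, whereas Theorem 3 gives $O(1)$.

### 5.4 The Cost of Monotone Line Search

Convergence of the block method is argued in [7] through a line search that never increases the objective. Our upper bounds cannot hold under that restriction.

Let $n=3q$, $p=2$ and $g=0$. Take three disjoint unweighted cliques $C_1,C_2,C_3$ of size $q$, and add one edge between $C_1$ and $C_2$. Put

$$V_0=\Big[\frac{\mathbf 1_{C_1}}{\sqrt q},\ \frac{\mathbf 1_{C_2\cup C_3}}{\sqrt{2q}}\Big],\qquad W=\Big[\frac{\mathbf 1_{C_1\cup C_2}}{\sqrt{2q}},\ \frac{\mathbf 1_{C_3}}{\sqrt q}\Big].$$

Both lie in $S^2_{n,2}$, with $h(V_0)=3/(2q)$ and $h(W)=0$.

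**Proposition 3.** *Let $3\le k\le q/4$. Then $d(V_0,W)=1$. Now consider a run from $V_0$ in which the blocks of each round can be ordered so that $h\le h(V_0)$ after every block update. After $T$ rounds, its Frobenius distance from every minimizer is at least $\sqrt3/2-12T/q$. In particular, it needs at least $n/42$ rounds to reach a minimizer.*

*Proof.* A block containing one vertex from each clique has Gram matrix $I/q$ in both $V_0$ and $W$. So one round suffices.

In a restricted round, join consecutive blocks into batches, closing a batch once it has at least $q/4$ rows. There are at most 12 batches, each with at most $q/2$ rows. Let $\Delta$ be the change made by one batch. Every vertex in the batch has at least $q/2$ neighbors outside it, so $h(\Delta)\ge\frac q2\|\Delta\|_F^2$. Since $\sqrt h$ is a seminorm, $h(\Delta)\le4h(V_0)=6/q$. Thus $\|\Delta\|_F^2\le12/q^2$.

The batches change disjoint rows, so a round moves the iterate by at most $12/q$. Finally, consider the unit vector $z=(\mathbf 1_{C_1}-\mathbf 1_{C_2})/\sqrt{2q}$. It is orthogonal to the columns of every minimizer, while $\|V_0^Tz\|=\sqrt3/2$. The distance bound follows, and $\sqrt3\,q/24\ge n/42$. ∎

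## 6 Conclusion

Moving between embeddings of coherence at most $\mu$ by feasible $k$-row updates takes $\log_k\mu+\Theta(p/k)$ rounds in the worst case, up to an additive constant, for $2\le\mu\le n/p$. For this reachability problem, additional threads give a linear speedup until their number is of order $n\tau/(k(\tau+\log_k\mu))$. Feasibility alone therefore costs a number of rounds independent of $n$ when the endpoints have bounded coherence, while requiring every block to descend can cost $\Omega(n)$.

We have not determined the best coefficient of $p/k$. It also remains open whether the sharp logarithmic term can be attained with fixed partitions and local information, as in Theorem 2.

## References

1. Ailon, N., Chazelle, B.: The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. SIAM Journal on Computing 39(1), 302–322 (2009)
2. Ballard, G., Demmel, J., Grigori, L., Jacquelin, M., Knight, N.: A 3D parallel algorithm for QR decomposition. arXiv:1805.05278 (2018)
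3. Bouwmeester, H., Jacquelin, M., Langou, J., Robert, Y.: Tiled QR factorization algorithms. arXiv:1104.4475 (2011)
4. Brent, R.P.: The parallel evaluation of general arithmetic expressions. Journal of the ACM 21(2), 201–206 (1974)
5. Chen, Q., Qin, M., Song, F., Yao, P., Zhao, M.: Rapid mixing of parallel Kac's walk: From spheres to Stiefel manifolds. arXiv:2609.37999 (2026)
6. Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A.: Uniform sampling for matrix approximation. In: Innovations in Theoretical Computer Science (2015), arXiv:1408.5099
7. Collins, M.D., Liu, J., Xu, J., Mukherjee, L., Singh, V.: Spectral clustering with a convex regularizer on millions of images. In: ECCV 2014, Part III. LNCS, vol. 8691, pp. 282–298. Springer (2014)
8. Cosnard, M., Muller, J.-M., Robert, Y.: Parallel QR decomposition of a rectangular matrix. Numerische Mathematik 48, 239–249 (1986)
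9. Cosnard, M., Robert, Y.: Complexity of parallel QR factorization. Journal of the ACM 33(4), 712–723 (1986)
10. Demmel, J., Grigori, L., Hoemmen, M., Langou, J.: Communication-optimal parallel and sequential QR and LU factorizations. SIAM Journal on Scientific Computing 34(1), A206–A239 (2012)
11. Grinberg, V.S., Sevast'yanov, S.V.: Value of the Steinitz constant. Functional Analysis and Its Applications 14(2), 125–126 (1980)
12. Grover, L.K.: A fast quantum mechanical algorithm for database search. In: Proceedings of the ACM Symposium on Theory of Computing (1996)
13. Han, A., Poirion, P.-L., Takeda, A.: Efficient optimization with orthogonality constraint: A randomized Riemannian submanifold method. In: Proceedings of the International Conference on Machine Learning (2025)
14. Modi, J.J., Clarke, M.R.B.: An alternative Givens ordering. Numerische Mathematik 43, 83–90 (1984)
15. Sameh, A., Kuck, D.: On stable parallel linear system solvers. Journal of the ACM 25(1), 81–91 (1978)
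16. Shalit, U., Chechik, G.: Coordinate-descent for learning orthogonal matrices through Givens rotations. In: Proceedings of the International Conference on Machine Learning (2014)
17. Yuan, G.: A block coordinate descent method for nonsmooth composite optimization under orthogonality constraints. arXiv:2304.03641 (2023)
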